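\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{An Elementary Approach to the Matrix Model for Billiards with
Random Scatterers: Bulk Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guhr and St\"ockmann used supersymmetry to study a matrix model for a
chaotic billiard with $L$ point scatterers. They found that its
$k$--point correlation functions are determinants and that, in the bulk,
they agree with those of the Gaussian Unitary Ensemble (GUE) for every
coupling. We give a short and complete proof. The model is an
$N\times N$ GUE matrix plus $L$ independent Gaussian terms of rank one.
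Its kernel is estimated on two explicit contours which depend on the
saddlepoint alone. Wherever the saddlepoint is not real and an explicit
parameter $\Lambda$ is at least $16$, the unfolded local correlations
differ from the sine kernel determinant by at most $C_k\Lambda^{-1/2}$,
with $C_k$ depending only on $k$. For scatterers of equal strength and
$N,L\to\infty$, the parameter $\Lambda$ diverges in the bulk of the
limiting bands, for weak as well as for strong coupling.
\end{abstract}

\section{Introduction}
\label{sec1}

The levels of a classically chaotic quantum system without time reversal
invariance are expected to fluctuate like the eigenvalues of the Gaussian
Unitary Ensemble (GUE)~\cite{BGS,Mehta}. It is natural to ask whether
point scatterers placed in such a system change these fluctuations. For
one scatterer, Bogomolny et al.~\cite{Bogo} found that they do not.
St\"ockmann~\cite{St} set up a model for a billiard with any number $L$ of
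scatterers. The empty billiard is represented by a GUE matrix $H_0$ of
dimension $N$, and the wave function amplitudes at the scatterers are
taken to be Gaussian, following Berry's conjecture~\cite{Berry}. The
potential $V$ is then a Wishart matrix.

The correlations of $H=H_0+V$ were worked out by Guhr and
St\"ockmann~\cite{GS}. Their main result is that the $k$--point functions
are determinants of an explicit kernel and that, for large $N$ and $L$,
they are of GUE type throughout the bulk, whatever the coupling. The
determinant comes from an integral over supermatrices. The bulk limit is
obtained by a saddlepoint approximation at strong coupling and is carried
over to other couplings by a convolution, without estimates of the error.

The exact formula is by now well understood without
supersymmetry~\cite{Kumar,CKW,KR,Kieburg}. In particular, Claeys and
Zhang~\cite{CZ} give the kernel as a double contour integral. Rigorous
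bulk limits can be obtained by conditioning on $V$ and applying results on
the deformed GUE. These go back to Johansson~\cite{Joh} and were developed
by Shcherbina~\cite{Sh1} and by Claeys, Neuschel and Venker~\cite{CNV};
see Ref.~\cite{GR} for a recent version with a rate, and Ref.~\cite{CL}
for more general sums. This route needs information on the random spectrum
of $V$. In Refs.~\cite{Sh1,CNV}, one contour is defined implicitly by that
spectrum, and its saddlepoints have to be compared with the limiting ones.
If $H_0$ is small compared with $V$, Ref.~\cite{CNV} also needs rigidity
of the eigenvalues of $V$, and the ratio of the variances must stay well
above $1/N$. The case $H_0=0$ is the subject of separate arguments, see
for example Ref.~\cite{Sh2}.

Here we treat all couplings in one calculation which uses nothing about
the spectrum of $V$. When the two complex saddlepoints are divided out of
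the saddlepoint equation, a function with positive imaginary part is left.
This positivity singles out two contours, a circle and the curve
(\ref{curve}) below, which serve for all values of the parameters. On each
of them the integrand obeys one explicit bound along the whole contour.
There is thus no expansion around the saddlepoint and no splitting into
near and far parts, and the error is bounded by a product of two
one--dimensional integrals. To our knowledge, the curve and the two bounds
are new. The algebra of Section~\ref{sec2} is known and is included to
make the proof complete. Extracting the sine kernel as a residue between
crossing contours is also a familiar device~\cite{Ok,CNV,CZ}.

Section~\ref{sec2} defines the model and derives the determinant formula,
Theorem~\ref{thm1}. Section~\ref{sec3} proves the comparison with the sine
kernel, Theorem~\ref{thm2}. In Section~\ref{sec4} we evaluate its error
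for equal scatterers, including the strong coupling limit. The band edges,
which are a separate topic of Ref.~\cite{GS}, are not treated.

\section{The Model and its Exact Solution}
\label{sec2}

The model is defined in Section~\ref{sec2.1}. Its joint eigenvalue density
is found in Section~\ref{sec2.2} and its kernel in Section~\ref{sec2.3}.

\subsection{Definition of the Model}
\label{sec2.1}

For $N\ge1$ and $L\ge0$, we consider the Hermitian $N\times N$ matrix
\begin{equation}
H=\sigma G+\sum_{l=1}^L\lambda_l\,\psi_l\psi_l^\dagger\,,
\qquad \sigma>0\,,\quad \lambda_l\in\mathbb R\setminus\{0\}\,.
\label{model}
\end{equation}
Here $G$ has density proportional to $\exp(-\tr G^2/2)$, the components of
the vectors $\psi_l\in\mathbb C^N$ are standard complex Gaussians, and all
these are independent. In the rescaled energies of Ref.~\cite{GS}, one has
$\sigma^2=1/2$ and $\lambda_l=1/(2\alpha)$, where $\alpha$ is the inverse
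coupling. Unequal strengths of either sign cause no extra work, so we
allow them.

If $W(x_1,\dots,x_N)$ is the symmetric probability density of the
eigenvalues, the correlation functions are
\[
R_k(x_1,\dots,x_k)=\frac{N!}{(N-k)!}\int W(x)\,dx_{k+1}\cdots dx_N\,,
\qquad 1\le k\le N\,.
\]
The law of $H$ is invariant under unitary conjugation. Its diagonal
elements are independent and, for $s$ in a strip around the imaginary
axis,
\begin{equation}
\langle e^{sH_{aa}}\rangle=M(s)
   =e^{\sigma^2s^2/2}\prod_{l=1}^L\frac1{1-\lambda_ls}\,.
\label{M}
\end{equation}
We note that $1/M$ is entire, and define
\begin{equation}
P_n(x)=\oint_{|t|=1}\frac{dt}{2\pi i}\,\frac{e^{xt}}{t^{n+1}M(t)}\,,
\qquad
Q_n(y)=\int_{-i\infty}^{i\infty}\frac{ds}{2\pi i}\,s^nM(s)e^{-ys}\,.
\label{PQ}
\end{equation}
Thus $P_n$ is a polynomial of degree $n$, and $Q_n=(-d/dy)^nQ_0$, where
$Q_0$ is the density of $H_{11}$.

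\subsection{Joint Density of the Eigenvalues}
\label{sec2.2}

We use the Fourier argument behind the derivative principle of
Ref.~\cite{MZB}. Let $\Delta$ be the Vandermonde determinant,
$X=\diag(x_1,\dots,x_N)$ and $S=\diag(s_1,\dots,s_N)$. Two classical
formulae are needed. By Weyl's formula~\cite{Mehta}, an invariant matrix
density $f$ has eigenvalue density $W(x)\propto\Delta(x)^2f(X)$. The
formula of Harish-Chandra, Itzykson and Zuber~\cite{HC,IZ} reads
\[
\int_{U(N)}e^{\tr SUXU^\dagger}\,dU
  =\frac{\det[e^{s_ax_b}]}{\Delta(s)\Delta(x)}\prod_{n=1}^{N-1}n!\,.
\]

The density of $H$ is a Gaussian convolved with a law which has all
moments. It is therefore a Schwartz function, and $W/\Delta$ is an
antisymmetric Schwartz function. For imaginary $S$, we compute
$\Delta(s)\langle e^{\tr SH}\rangle$ once from the diagonal elements and
once from the eigenvalues,
\[
\Delta(s)\prod_{a=1}^NM(s_a)
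\;\propto\;\int\det[e^{s_ax_b}]\,\frac{W(x)}{\Delta(x)}\,dx
=N!\int e^{s_1x_1+\dots+s_Nx_N}\,\frac{W(x)}{\Delta(x)}\,dx\,.
\]
The left hand side equals $\det[s_a^{b-1}M(s_a)]$. Fourier inversion gives
\begin{equation}
W(x)\propto\Delta(x)\det[Q_{b-1}(x_a)]
    \propto\det[P_{b-1}(x_a)]\,\det[Q_{b-1}(x_a)]\,.
\label{W}
\end{equation}

\subsection{The Kernel}
\label{sec2.3}

By Eq.~(\ref{W}), $W$ is proportional to the $N\times N$ determinant of
the kernel
\begin{equation}
K(x,y)=\sum_{n=0}^{N-1}P_n(x)Q_n(y)\,.
\label{K}
\end{equation}
For small $t$ we have $\int e^{xt}M(t)^{-1}Q_n(x)\,dx=t^n$. Comparison of
Taylor coefficients yields $\int P_jQ_n\,dx=\delta_{jn}$, so that
\[
\int K(x,y)K(y,x')\,dy=K(x,x')\,,\qquad \int K(x,x)\,dx=N\,.
\]
For a kernel with these two properties, Dyson's integration
lemma~\cite{Mehta} states that integrating the $k\times k$ determinant
over $x_k$ gives $N-k+1$ times the $(k-1)\times(k-1)$ determinant. This
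fixes the normalization of $W$ and proves the following.

\begin{theorem}
\label{thm1}
For the model (\ref{model}) and $1\le k\le N$,
\[
R_k(x_1,\dots,x_k)=\det[K(x_a,x_b)]_{a,b=1,\dots,k}\,.
\]
\end{theorem}

For $\sigma^2=1/2$ and $\lambda_l=1/(2\alpha)$, this is the exact result
of Ref.~\cite{GS}. The functions used there are
$v_{nL}(x)=2^nn!\,P_n(x)$ and $u_{nL}(y)=\sqrt\pi\,e^{y^2}Q_n(y)$.

\section{Bulk Correlations via Two Explicit Contours}
\label{sec3}

We factorize the saddlepoint equation in Section~\ref{sec3.1} and read off
the contours in Section~\ref{sec3.2}. The integrand is bounded in
Section~\ref{sec3.3}, and the kernel is compared with the sine kernel in
Section~\ref{sec3.4}. Throughout, $C$ denotes absolute constants.

\subsection{Factorization of the Saddlepoint Equation}
\label{sec3.1}

Fix a real energy $E$ and put $F(s)=s^NM(s)e^{-Es}$. We assume that the
saddlepoint equation $F'(z)=0$, that is
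\begin{equation}
E=\frac Nz+\sigma^2z+\sum_{l=1}^L\frac{\lambda_l}{1-\lambda_lz}\,,
\label{saddle}
\end{equation}
has a solution $z=\xi+i\eta$ with $\eta>0$. We define
\begin{equation}
D=\frac\pi\eta\,,\qquad
\Lambda=\frac{\eta^4}{|z|^2}
  \left(\sigma^2+\sum_{l=1}^L\frac{\lambda_l^2}{|1-\lambda_lz|^4}\right).
\label{Lambda}
\end{equation}
It will turn out that $D$ is the mean level spacing when $\Lambda$ is
large. Multiplying $H$ and $E$ by $c>0$ divides $z$ by $c$ and leaves
$\Lambda$, $\xi D$ and $DK(E+Dr,E+Dr')$ unchanged. In the proof we may
therefore take $|z|=1$.

Let $\lambda_0=0$, $w_0=\sigma^2$, and
$w_l=\lambda_l^2/|1-\lambda_lz|^2$ for $l\ge1$. Then
\begin{equation}
\frac{F'(s)}{F(s)}=\frac{(s-z)(s-\bar z)}{s}
   \sum_{l=0}^L\frac{w_l}{1-\lambda_ls}\,.
\label{factor}
\end{equation}
Indeed, the rational function $sF'/F$ vanishes at $z$ and $\bar z$. Its
quotient by $(s-z)(s-\bar z)$ tends to $\sigma^2$ at infinity and has only
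the simple poles $1/\lambda_l$. The sum in Eq.~(\ref{factor}) is the
partial fraction expansion of this quotient.

We write $s=e^\omega$ with $\omega=\tau+i\theta$, $0<\theta<\pi$, and set
\[
A=\cosh\omega-\xi=\frac{(s-z)(s-\bar z)}{2s}\,,\qquad
m(s)=\sum_{l=0}^L\frac{w_l}{|1-\lambda_ls|^2}\,.
\]
Equation~(\ref{factor}) says that $d\log F=2gA\,d\omega$, where
$g=\sum_lw_ls/(1-\lambda_ls)$ has the positive imaginary part
$m(s)\im s$. Hence, along any curve on which $A\,d\omega=i\,d\nu$ with
real $\nu$,
\begin{equation}
d\log|F|=-2\,m(s)\,\im s\;d\nu\,.
\label{flow}
\end{equation}

The parameters of the model now enter only through $m$, which has a simple
lower bound. For real $\lambda$ and $\im s\ge0$, the identity
\[
2i\eta\,(1-\lambda s)=(s-\bar z)(1-\lambda z)-(s-z)(1-\lambda\bar z)
\]
and the inequality $|s-z|\le|s-\bar z|$ give
\begin{equation}
\eta\,|1-\lambda s|\le|s-\bar z|\,|1-\lambda z|\,.
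\label{harnack}
\end{equation}
Consequently,
\begin{equation}
m(s)\ge\frac{\kappa}{|s-\bar z|^2}\,,\qquad\text{where}\quad
\kappa=\eta^2m(z)=\frac{\Lambda}{\eta^2}\ge\Lambda\,.
\label{kappa}
\end{equation}

\subsection{The Contours}
\label{sec3.2}

Since $A\,d\omega=d(\sinh\omega-\xi\omega)$, Eq.~(\ref{flow}) applies on
the set
\[
\re(\sinh\omega-\xi\omega)=\sinh\tau\cos\theta-\xi\tau=0\,.
\]
This set consists of the upper unit semicircle $\tau=0$ and the curve
\begin{equation}
\Gamma_+:\qquad \cos\theta=\xi\,h(\tau)\,,\qquad
h(\tau)=\frac{\tau}{\sinh\tau}\,,\qquad \tau\in\mathbb R\,.
\label{curve}
\end{equation}
The curve $\Gamma_+$ runs in the upper half plane from $0$ through $z$ to
infinity, with $\theta\to\pi/2$ at both ends. Together with its mirror
image it forms a contour $\Gamma$, which we orient upwards.

We need a few facts about its shape. The function
$\ell(\tau)=\coth\tau-1/\tau$ satisfies $|\ell|\le\min(1,|\tau|/3)$. From
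$h'=-h\ell$ and $1-h^2\ge h^2\tau^2/3$ we get
$|d\theta/d\tau|\le|h'|/\sqrt{1-h^2}\le1$. Moreover,
$\re s=\xi(1+\tau+\tau\ell)$. Thus, on $\Gamma_+$,
\begin{equation}
|ds|\le2e^\tau d\tau\,,\qquad |s-z|\le2|e^\tau-1|\,,\qquad
|\re s-\xi|\le2|\tau|\,,
\label{shape}
\end{equation}
where the second bound is the integral of the first. If $|t|=1$, then
$|s-t|\ge|e^\tau-1|$, and so $|t-z|\le|t-s|+|s-z|\le3|s-t|$. Multiplying
these two inequalities, we find
\begin{equation}
\frac1{|s-t|}\le\frac{\sqrt3}{|e^\tau-1|^{1/2}\,|t-z|^{1/2}}\,.
\label{decouple}
\end{equation}

\subsection{Global Bounds for the Integrand}
\label{sec3.3}

On the semicircle, $d\nu=(\cos\theta-\xi)\,d\theta$, and Eq.~(\ref{flow})
becomes
\[
d\log|F|=m\;d\big[(\cos\theta-\xi)^2\big]\,.
\]
Fix a point $t$ of the semicircle. Each $|1-\lambda_le^{i\theta}|^2$ is an
affine function of $\cos\theta$, so on the arc from $z$ to $t$ it is
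largest at an end point. By Eq.~(\ref{harnack}) and $|t-\bar z|\ge\eta$,
both end point values are at most $|t-\bar z|^2|1-\lambda_lz|^2/\eta^2$.
Hence $m\ge\kappa/|t-\bar z|^2$ on the whole arc. We integrate and use
$2|\re t-\xi|=|t-z|\,|t-\bar z|$ to obtain
\begin{equation}
\left|\frac{F(z)}{F(t)}\right|\le e^{-\kappa|t-z|^2/4}\,,
\qquad |t|=1\,,\quad\im t>0\,.
\label{boundt}
\end{equation}

On $\Gamma_+$, for $\tau\ne0$, the real part of $d\omega=i\,d\nu/A$ reads
$d\tau=\sinh\tau\sin\theta\,|A|^{-2}d\nu$. Equation~(\ref{flow}) becomes
\[
\frac{d}{d\tau}\log|F|=-\frac{2m(s)\,e^\tau|A|^2}{\sinh\tau}
  =-\frac{m(s)\,|s-\bar z|^2\,|s-z|^2}{e^{2\tau}-1}\,.
\]
This has the sign of $-\tau$. By Eq.~(\ref{kappa}) and
$|s-z|\ge|e^\tau-1|$, its modulus is at least $\kappa\,|\tanh(\tau/2)|$.
Integration from $\tau=0$ gives
\begin{equation}
\left|\frac{F(s)}{F(z)}\right|\le\left(\cosh\frac\tau2\right)^{-2\kappa},
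\qquad s\in\Gamma_+\,.
\label{bounds}
\end{equation}

\subsection{The Sine Kernel and the Remainder}
\label{sec3.4}

In Eq.~(\ref{PQ}) we may replace the imaginary axis by $\Gamma$. No pole is
crossed, because the poles of $M$ are real and non--zero. The arcs at
infinity do not contribute, because $e^{\sigma^2s^2/2}$ has Gaussian decay
near the directions $\pm\pi/2$. We insert the integrals into
Eq.~(\ref{K}) and sum the geometric series,
\[
\sum_{n=0}^{N-1}\frac{s^n}{t^{n+1}}=\frac1{t-s}+\frac{(s/t)^N}{s-t}\,.
\]
Both terms give absolutely convergent integrals, since the singularities
at the crossings $z$ and $\bar z$ are integrable by Eq.~(\ref{decouple}).
In the first term, Cauchy's formula for the $t$ integral gives
$e^{xs}/M(s)$ for $|s|<1$ and zero for $|s|>1$. This term therefore
contributes
\[
\int_{\bar z}^{z}\frac{ds}{2\pi i}\,e^{(x-y)s}
   =e^{\xi(x-y)}\,\frac{\sin\eta(x-y)}{\pi(x-y)}\,.
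\]
With $x=E+u$ and $y=E+v$, we have the exact relation
\begin{align}
e^{-\xi(u-v)}K(E+u,E+v)&=\frac{\sin\eta(u-v)}{\pi(u-v)}+J\,,
\label{split}\\
J&=\int_\Gamma\frac{ds}{2\pi i}\oint_{|t|=1}\frac{dt}{2\pi i}\,
   \frac{F(s)}{F(t)}\,\frac{e^{u(t-\xi)-v(s-\xi)}}{s-t}\,.\nonumber
\end{align}

Let $\Lambda\ge16$, so that $\kappa\ge16$, and let
$|u|,|v|\le\sqrt\kappa$. Reflecting $s$ and $t$ into the upper half plane
does not increase $|s-t|$ and preserves the moduli of the other factors.
Up to a factor of four, it thus suffices to integrate over the upper
halves of the contours. Equations~(\ref{shape})--(\ref{bounds}) and
$|e^\tau-1|\ge e^{\tau/2}|\tau|$ yield
\[
|J|\le C\int_{\substack{|t|=1\\ \im t>0}}
  \frac{e^{-\kappa|t-z|^2/4+\sqrt\kappa\,|t-z|}}{|t-z|^{1/2}}\,|dt|
  \;\int_{-\infty}^{\infty}
  \frac{e^{3\sqrt\kappa\,|\tau|}}{(\cosh(\tau/2))^{2\kappa}}\,
  \frac{d\tau}{|\tau|^{1/2}}\,.
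\]
Each integral is at most $C\kappa^{-1/4}$. In the first, $|t-z|$ is
comparable to the arc length from $z$, and we rescale the latter by
$\sqrt\kappa$. In the second, we put $\tau=\beta/\sqrt\kappa$. Since
$x^{-2}\log\cosh x$ decreases for $x>0$,
\[
\left(\cosh\frac{\beta}{2\sqrt\kappa}\right)^{2\kappa}
\ge\left(\cosh\frac\beta8\right)^{32}\ge2^{-32}e^{4|\beta|}\,,
\]
which dominates the factor $e^{3|\beta|}$. Thus
$D|J|\le C/(\eta\sqrt\kappa)=C/\sqrt\Lambda$.

Finally, we put $u=Dr$ and $v=Dr'$ in Eq.~(\ref{split}). The condition
$|u|\le\sqrt\kappa$ becomes $|r|\le\sqrt\Lambda/\pi$, and the factors
$e^{-\xi(u-v)}$ cancel in the determinant of Theorem~\ref{thm1}. This
completes the proof of the main estimate.

\begin{theorem}
\label{thm2}
Consider the model (\ref{model}) with any values of its parameters.
Suppose that, at the energy $E$, Eq.~(\ref{saddle}) has a solution
$z=\xi+i\eta$ with $\eta>0$. Define $D$ and $\Lambda$ by
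Eq.~(\ref{Lambda}) and suppose that $\Lambda\ge16$. Then, for real $r$,
$r'$, $r_1,\dots,r_k$ of modulus at most $\sqrt\Lambda/\pi$,
\begin{gather}
\left|De^{-\xi D(r-r')}K(E+Dr,E+Dr')
   -\frac{\sin\pi(r-r')}{\pi(r-r')}\right|\le\frac{C}{\sqrt\Lambda}\,,
\nonumber\\[1ex]
\left|D^kR_k(E+Dr_1,\dots,E+Dr_k)
   -\det\left[\frac{\sin\pi(r_a-r_b)}{\pi(r_a-r_b)}\right]_{a,b=1,\dots,k}
\right|\le\frac{C_k}{\sqrt\Lambda}\,.
\label{main}
\end{gather}
The constant $C$ is absolute, and $C_k$ depends only on $k$.
\end{theorem}

For $k=1$ this says that $DR_1(E)=1+O(\Lambda^{-1/2})$. As
$\Lambda\to\infty$, unfolding with $D$ and unfolding with the exact
density of states therefore give the same limit.

\section{Scatterers of Equal Strength}
\label{sec4}

We return to the case $\lambda_l=\lambda>0$ of Ref.~\cite{GS} and check
that $\Lambda$ diverges in the bulk. Section~\ref{sec4.1} deals with
arbitrary coupling and Section~\ref{sec4.2} with the strong coupling
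limit.

\subsection{Arbitrary Coupling}
\label{sec4.1}

Let $N,L\to\infty$, with $\sigma$, $\lambda$ and $E$ allowed to vary. As in
Ref.~\cite{GS}, the bands consist of the energies with non--real
saddlepoints. An energy lies in the bulk, away from edges and gaps, if its
saddlepoints remain non--real in the limit on the scale of the band. We
spell this out in three cases. In each, the rescaled saddlepoint equation
converges locally uniformly in the upper half plane. By Hurwitz's theorem,
a root of the limiting equation in that half plane is a limit of roots at
finite $N$.

\medskip\noindent
(i) \emph{$L/N$ is bounded away from zero}, and may tend to infinity. We
choose the unit of energy such that $\sigma^2+L\lambda^2=N$. Then
$\lambda$ and $p=L\lambda^2/N$ are bounded, whatever the coupling, and we
pass to a subsequence on which they converge. Equation~(\ref{saddle})
reads
\[
\frac{E-L\lambda}{N}=\frac1z+(1-p)z+\frac{pz}{1-\lambda z}\,.
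\]
The bulk condition is that the left hand side converges and that the
limiting equation has a non--real root. In this case
\[
\frac\Lambda N=\frac{\eta^4}{|z|^2}
   \left(1-p+\frac{p}{|1-\lambda z|^4}\right)
\]
has a positive limit. Weak coupling, $p\to0$, and strong coupling,
$p\to1$, are included.

\medskip\noindent
(ii) \emph{$L/N\to0$, main band.} We choose the unit such that
$\sigma^2=N$. Since $|L\lambda/(1-\lambda z)|\le L/\eta$ for every
$\lambda$, the limiting equation is $\varepsilon=z+1/z$ with
$\varepsilon=\lim E/N$. The bulk condition is $|\varepsilon|<2$, and then
$\Lambda\ge N\eta^4/|z|^2$ grows at least in proportion to $N$.

\medskip\noindent
(iii) \emph{$L/N\to0$, detached band.} Sufficiently strong scatterers
produce a second band. We choose the unit such that $\lambda=1$ and
suppose that $\sigma^2/N\to q<1$. With $z=1+\sqrt{L/N}\,\zeta$, the
limiting equation is
\[
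\varepsilon=-(1-q)\zeta-\frac1\zeta\,,\qquad
\varepsilon=\lim\frac{E-N-\sigma^2}{\sqrt{NL}}\,.
\]
The bulk condition is $\varepsilon^2<4(1-q)$, and then
$\Lambda\ge L\,|z|^{-2}(\im\zeta/|\zeta|)^4$ grows at least in proportion
to $L$.

\medskip
Every sequence of models has a subsequence on which $L/N$ is bounded away
from zero or tends to zero. Theorem~\ref{thm2} thus gives the bulk result
of Ref.~\cite{GS}, together with a rate.

\begin{corollary}
\label{cor3}
Let all scatterers have the same positive strength, let $N,L\to\infty$,
and let $E$ lie in the bulk in the sense of (i), (ii) or (iii). Then, for
every fixed $k$ and uniformly for bounded $r_1,\dots,r_k$,
\[
D^kR_k(E+Dr_1,\dots,E+Dr_k)\longrightarrow
\det\left[\frac{\sin\pi(r_a-r_b)}{\pi(r_a-r_b)}\right]_{a,b=1,\dots,k}.
\]
The error is $O(N^{-1/2})$ in cases (i) and (ii), and $O(L^{-1/2})$ in
case (iii).
\end{corollary}

\subsection{The Strong Coupling Limit}
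\label{sec4.2}

One may also let $\sigma\to0$ first, at fixed $N$, $L$ and $\lambda$. The
matrix $H$ converges, so its correlation measures converge weakly. A
non--real root of Eq.~(\ref{saddle}) at $\sigma=0$ depends continuously on
$\sigma$, and $C_k$ does not depend on $\sigma$. Hence, if $\Lambda>16$,
the estimate (\ref{main}) remains true at $\sigma=0$ for almost all
$r_1,\dots,r_k$ in the stated range.

In this limit everything is explicit. The saddlepoint equation is
$\lambda Ez^2-(E+(N-L)\lambda)z+N=0$, and its roots are non--real between
the band edges $E_\pm=\lambda(\sqrt L\pm\sqrt N)^2$. There,
$|z|^2=N/(\lambda E)$ and $|1-\lambda z|^2=L\lambda/E$. Writing
$E=\lambda(N+L+2\varepsilon\sqrt{NL})$ with $|\varepsilon|<1$, we obtain
\[
\frac1D=\frac{\sqrt{(E-E_-)(E_+-E)}}{2\pi\lambda E}\,,\qquad
\Lambda=\frac{NL\lambda}{E}\,(1-\varepsilon^2)^2
   \ge\frac{\min(N,L)}{4}\,(1-\varepsilon^2)^2\,.
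\]
The first expression is the Marchenko--Pastur density. The second shows
that the correlations tend to those of the GUE at every fixed relative
position inside the band, uniformly in the ratio $L/N$.

\section{Summary and Conclusion}
\label{sec5}

We have proved the determinant formula and the GUE form of the bulk
correlations which Guhr and St\"ockmann found for the matrix model of a
billiard with random scatterers. As in their work, the passage from the
billiard to the matrix (\ref{model}) is a modelling assumption. From random
matrix theory we used only Weyl's formula, the
Harish-Chandra--Itzykson--Zuber integral and Dyson's integration lemma, all
at finite $N$.

The asymptotic part rests on the factorization (\ref{factor}). The GUE term
and each scatterer contribute to it with a positive weight, so all of them
make $|F|$ grow along the circle and decay along $\Gamma_+$ as one moves
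away from the saddlepoint. For this reason one pair of contours and one
estimate suffice for every number and strength of the scatterers.

\end{document}
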